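# Demand Recapture and the Limits of Open-Loop Pricing in Network Yield Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells products made from $m$ resources to Poisson customers with time-varying, random-utility preferences. Each product needs one unit each of at most $L$ resources. Prices follow a calendar fixed in advance, sales are first-come-first-serve, and a customer whose first choice is sold out may buy another product. We determine how much revenue such policies can lose. At the optimal deterministic prices, the square-root loss bound of Gallego and van Ryzin holds after multiplication by a generalized Fibonacci number. For $L\ge2$ the exponential growth rate of this factor in $m$ is attained. With $L=2$ and stocks of order $c$, these prices can lose almost half of the optimal revenue on a network of $O(\log c)$ resources. We then optimize the calendar. Suppose that $L=2$, all stocks are at least $c$, and the deterministic revenue is at least $c$ times the highest deterministic price. For large $m$ and $c$, the worst-case relative loss of the best calendar is of order
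$$\sqrt{\min\{m,\ \ln(mc),\ c\}/c}.$$
All the lower bounds use logit demand. On the same instances, partitioning the inventory among products loses only a fraction $O(c^{-1/2})$.

---

Gallego and van Ryzin (1997) showed that a network pricing problem can be solved approximately by posting the prices of its deterministic version. They analyzed two ways of doing so. The make-to-stock (MTS) heuristic reserves inventory for each product. The make-to-order (MTO) heuristic reserves nothing and serves requests as they come. Both are asymptotically optimal, and the error bound for MTO is a sum of one square-root term per resource. These results and their experiments led them to conclude that allocation adds little once prices are right.

We examine how far this conclusion extends when customers who are turned away buy something else. In a network, each such customer can displace several others. The resulting cascade can turn an ordinary random fluctuation into a first-order loss, and on large networks it can defeat every price path chosen in advance.

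## 1. MODEL DESCRIPTION AND MOTIVATION

In the model of Gallego and van Ryzin, demand for a product may depend on time and on all current prices. A sold-out product is closed by raising its price to a null value. They note that closing a fare can raise the demand for another, an effect called *demand recapture*.

Their analysis of MTO, however, treats a request for a closed product as lost. When products are substitutes, this requires that rejected customers leave, or that the firm reprice the open products at each stock-out to keep their demand unchanged. We study the firm that closes sold-out products and leaves its other prices as planned. Our results do not contradict their lost-request bound. They show what becomes of it under recapture.

The mechanism is simple. Suppose that two nonstop flights each spill ten passengers, who move to a two-leg connection. Each leg of the connection now carries twenty extra passengers. If the local customers of those legs book later, each leg spills twenty of them, and they may move to another connection. The same can happen when one-night hotel guests switch to two-night packages, or when buyers of a basic product switch to one with more components.

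## 2. LITERATURE REVIEW

Asymptotic optimality of deterministic prices goes back to Gallego and van Ryzin (1994, 1997). Liu and van Ryzin (2008) prove an analogue for customer choice on a fixed network with stationary demand. Jasin (2014) obtains logarithmic loss by using feedback from sales. These results describe a fixed network as its volume grows.

Ma, Simchi-Levi and Zhao (2021) study static calendars when each product uses one resource, and they distinguish lost requests from stock-out substitution. Their nonstationary guarantees, under assumptions that depend on the substitution model, include a ratio of $1/2$ and a relative loss of $O(\sqrt{\log c/c})$. The safety margin behind the latter bound appears in Hajiaghayi, Kleinberg and Sandholm (2007).

Chawla et al. (2017) ask whether overflow can cascade under posted time-of-use prices. They prove guarantees that do not depend on the size of the system when a job uses one time slot. They extend these to longer jobs by a mechanism that also limits capacity. We show that with two resources per product and no such limits, a size-free guarantee of asymptotic optimality is impossible on general networks.

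The closest lower bounds concern welfare in multi-unit prophet inequalities (Chawla et al. 2025, Huang 2026). Huang shows that static item prices cannot guarantee more than $1/2$ at any supply level, using exponentially many items. There the seller does not know the arrival order and cannot vary prices with time. Our firm knows the demand process and may use any price path. These papers also record the union-bound guarantee of order $\sqrt{\log m/c}$ for $m\ge c$, which is the first half of our upper bound in Section 6.1.

Two further ideas are borrowed. Overflow onto two-link routes is known to cause bistability in loss networks (Gibbens, Hunt and Kelly 1990). Acyclic graphs that keep long paths after many deletions were introduced by Erdős, Graham and Szemerédi (1975), and the bounded-degree kind that we need is due to Schnitger (1983).

## 3. OUTLINE AND SUMMARY OF RESULTS

Section 4 gives the model and a family of logit instances.

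Section 5 treats the deterministic prices. Theorem 1 bounds their loss under recapture, and Theorem 2 shows that the exponential dependence on $m$ in this bound has the right base. For two-leg itineraries the base is the golden ratio. Theorem 3 shows that logarithmically many legs suffice to lose almost half of the revenue, even with almost equal fares.

Section 6 treats arbitrary calendars, which may leave safety margins, close products in advance, or give up parts of the network to stop a cascade. Theorem 4, our main result, gives the worst-case loss of the best calendar up to absolute constants, for large $m$ and $c$ and under the price condition in the abstract. Section 7 gives a small illustration, and Section 8 concludes.

## 4. ASSUMPTIONS AND FORMULATIONS

### 4.1. Modeling Assumptions

There are $m$ resources with integer stocks $x_i$, and $n$ products. The bill of materials $A=[a_{ij}]$ is a zero-one matrix. Product $j$ uses $a_j=\sum_i a_{ij}$ resources, where $1\le a_j\le L$.

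Customers arrive on $[0,t]$ as a Poisson process with bounded rate. A customer arriving at time $s$ independently draws utilities $(V_0,\dots,V_n)$ from a law that may depend on $s$. Option $0$ is not to buy, and $V_j=-\infty$ is allowed for $j\ge1$. At prices $p\in[0,\infty]^n$, with $p_0=0$, she ranks the options by $V_j-p_j$ and breaks ties by a fixed rule. This defines the demand intensities $\lambda(p,s)$. The null price is $\infty$.

Let $J^*$ be the optimal expected revenue over nonanticipating policies. The deterministic problem is
$$J^d=\max\Big\{\int_0^t p(s)'\lambda(p(s),s)\,ds:\ \int_0^t A\lambda(p(s),s)\,ds\le x\Big\}.$$
We assume that it has an optimal path $p_d$. We write $\bar p$ for the supremum of its prices over products and times with positive demand, and assume $\bar p<\infty$. For regular demand, $J^*\le J^d$ (Gallego and van Ryzin 1997, Theorem 1). For our instances we verify this directly.

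### 4.2. Calendars

A *calendar* is a deterministic measurable price path. A product is closed once one of its resources is exhausted, and every other product keeps its calendar price. Each customer takes her best open option. Let $J^C$ be the supremum of expected revenue over calendars. Drawing a calendar at random in advance cannot improve on $J^C$. Let $J^{\rm MTO}$ be the revenue of the calendar $p_d$, that is, of MTO with recapture.

Under a fixed calendar, the customers, marked with their rankings at the calendar prices, form a Poisson process. A customer's *first choice* is the top of her ranking. She is *spilled* if it is a product that is sold out when she arrives.

### 4.3. Logit Networks

All our lower bounds use the following instances. The products are partitioned into *markets*. Each market has its own customers, who arrive during one time slot of unit length and consider only its products.

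Fix $\mu>0$ and put $p_j^*=1+\mu a_j$. Each product has a positive integer target $\alpha_j$, and each market has a no-purchase weight $\alpha_0>0$. The arrival rate of a market is $\Lambda=\alpha_0+\sum_j\alpha_j$, and its choice probabilities are
$$q_j(p)=\frac{\alpha_je^{-\beta(p_j-p_j^*)}}{\alpha_0+\sum_l\alpha_le^{-\beta(p_l-p_l^*)}},\qquad \beta=\Lambda/\alpha_0 .$$
The stocks are $x_i=\sum_ja_{ij}\alpha_j$. We include $q_0$ in the vector $q$, write $q^*=q(p^*)$, and use $|\cdot|$ for the $\ell_1$ norm.

These probabilities come from independent Gumbel utilities. A customer therefore ranks $l$ first and $j$ second with probability
$$q_lq_j/(1-q_l).\tag{1}$$

**Lemma 1.** *In a logit network, $p^*$ solves the deterministic problem, and $J^d=\mu\sum_ix_i+\sum_j\alpha_j$. Suppose that a policy has revenue $J$, final inventories $X_i$, and choice probabilities $q_s$ at time $s$. Then*
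$$J^d-J\ \ge\ \mu\sum_iEX_i+\sum_{\rm markets}\frac{\alpha_0}{2}\,E\int|q_s-q^*|^2ds.\tag{2}$$

**Proof.** In a given market put $z=q_0/q_0^*$. Inverting the demand function gives $p_j-p_j^*=-\beta^{-1}\ln(q_j/(zq_j^*))$. Hence
$$\Lambda\sum_{j\ge1}q_j(p_j-\mu a_j)=\sum_{j\ge1}\alpha_j-\alpha_0\big[{\rm KL}(q\|q^*)+z-1-\ln z\big].\tag{3}$$
Revenue is $\mu$ times the number of resource units sold, plus the time integral of (3) summed over markets. This holds exactly in the deterministic problem and in expectation in the stochastic one. By Pinsker's inequality the bracket is at least $|q-q^*|^2/2$. At $p^*$ it vanishes and deterministic sales use all the stock. Both claims follow. □

Equation (3) also shows that revenue is strictly concave in the intensities of the products on sale. The deterministic solution is unique, and $\mu>0$ is a shadow price for every resource.

In a logit network, MTS posts $p^*$ and closes product $j$ after $\alpha_j$ sales. The number of customers with first choice $j$ is Poisson with mean $\alpha_j$, and MTS sells at least the smaller of this number and $\alpha_j$. Therefore, with recapture,
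$$J^{\rm MTS}\ \ge\ \sum_jp_j^*\big(\alpha_j-\tfrac12\sqrt{\alpha_j}\big)\ \ge\ \Big(1-\frac1{2\sqrt{\min_j\alpha_j}}\Big)J^d.\tag{4}$$

### 4.4. Two-Leg Networks Built on a Graph

Let $H$ be a directed acyclic graph, and let $k$ and $M$ be positive integers. Give the vertices consecutive slots $I_v$ in a topological order. Vertex $v$ has two resources, $(v,1)$ and $(v,2)$, and two markets with the same names, both active in $I_v$. Market $(v,\sigma)$ has $\alpha_0=k/9$ and offers:

- a *local* product that uses resource $(v,\sigma)$, with target $Mk$;
- for each edge $v\to w$, a *through* product that uses both resources of $w$, with target $k$.

Each resource of $v$ has stock $x_v=(M+2\,{\rm indeg}(v))k$. The resources $(v,1)$ can be viewed as flights into a single hub and the resources $(v,2)$ as flights out of it.

## 5. THE MAKE-TO-ORDER POLICY WITH RECAPTURE

### 5.1. An Upper Bound on the Loss

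Define $W_r=0$ for $r\le0$, and
$$W_r=1+W_{r-1}+\dots+W_{r-L}\qquad(r\ge1).$$
This sequence is nondecreasing, and $W_r\le2W_{r-1}$ for $r\ge2$. For $L=1$ we have $W_r=r$. For fixed $L\ge2$ we have $W_r=\Theta(\varphi_L^r)$, where $\varphi_L$ is the positive root of $z^L=z^{L-1}+\dots+1$. In particular $\varphi_2=(1+\sqrt5)/2$.

We first bound the spill on every sample path.

**Lemma 2.** *Fix a calendar. Let $N_i$ be the number of customers whose first choice uses resource $i$, and let $Y$ be the number of spilled customers. Then $Y\le W_m\sum_i(N_i-x_i)^+$.*

**Proof.** Number the resources that run out as $1,\dots,r$, in order of exhaustion. Charge each spilled customer to one resource of her first choice that was exhausted before she arrived. Let $y_i$ customers be charged to $i$, and let $f_i$ units of $i$ be sold to spilled customers. For $i\le r$, the other $x_i-f_i$ units go to unspilled customers counted in $N_i$. Thus
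$$y_i\le N_i-x_i+f_i,\qquad i\le r.\tag{5}$$

Put $w_i=W_{m+1-i}$. Among the resources $1,\dots,r$, a customer charged to $h$ buys at most $L$, all with index above $h$. Since $w_i$ is nonincreasing,
$$\sum_{i\le r}w_if_i\le\sum_{h\le r}y_h(w_{h+1}+\dots+w_{h+L})=\sum_{h\le r}y_h(w_h-1).$$
Multiplying (5) by $w_i$ and summing gives $Y=\sum y_i\le\sum_{i\le r}w_i(N_i-x_i)$. □

**Theorem 1.** *Let $\nu_i\le x_i$ be the amount of resource $i$ used by the deterministic solution. Under the assumptions of Section 4.1,*
$$J^d-J^{\rm MTO}\le W_m\cdot\frac{\bar p}{2}\sum_i\sqrt{\nu_i}.$$

Without the factor $W_m$, this is the lost-request estimate in the proof of Theorem 3 of Gallego and van Ryzin (1997), written with a common price bound. So MTO remains asymptotically optimal on each fixed network.

**Proof.** The expected total price of all first choices is $J^d$, and every unspilled customer gets her first choice. The loss is therefore at most $\bar p\,EY$. Apply Lemma 2 and the bound $E(N_i-x_i)^+\le\frac12E|N_i-\nu_i|\le\frac12\sqrt{\nu_i}$. □

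### 5.2. The Growth Rate Is Attained

**Theorem 2.** *Let $m>L\ge2$. There is a logit network with $m$ resources, at most $L$ per product, stocks in $[1,L+1]$ and deterministic prices in $[2,L+1]$, with the following property. If its stocks and arrival rates are multiplied by $k$, then*
$$\liminf_{k\to\infty}\frac{J^d-J^{\rm MTO}}{\sqrt k}\ \ge\ \frac{L-1}{7}\,W_{m-L}.$$

Since $W_m\le2^LW_{m-L}$, Theorem 1 is tight for fixed $L$ up to a factor $O(m)$. In particular, the base $\varphi_L$ cannot be lowered.

**Proof.** Market $h=1,\dots,m$ is active in the $h$th slot and offers a local product that uses resource $h$. If $h\le m-L$, it also offers a through product that uses resources $h+1,\dots,h+L$. All targets are $k$, and $\alpha_0=k/m$ and $\mu=1$.

For $h\le m-L$, let $P_h$ and $Q_h$ count the customers of market $h$ who rank the local and the through product first. These are independent Poisson variables with mean $k$. By (1), each of the $P_h$ customers independently ranks the through product second with probability $\theta=m/(m+1)$. List the indicators of this event in reverse order of arrival, and extend them to an infinite i.i.d. sequence. Let $B_h(l)$ be the sum of its first $l$ terms. Put $Z_h=0$ for $h\le0$ and
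$$Z_h=Q_h-k+B_h\Big(\big(P_h-k+Z_{h-1}+\dots+Z_{h-L}\big)^+\Big).\tag{6}$$

We claim that $Z_h$ is, with high probability, the excess of the through sales $T_h$ over $k$. By induction, $|Z_h|$ is at most a constant times $\max_g(|P_g-k|+|Q_g-k|)$. So with probability $1-e^{-\Omega(k)}$, every $|Z_h|$ is below $k/L$.

On that event, suppose that $T_g=k+Z_g$ for $g<h$. Resource $h$ enters its slot with $k-Z_{h-1}-\dots-Z_{h-L}>0$ units. If the through product stays open, it therefore receives exactly $k+Z_h$ requests. It does stay open, because its resources have made no local sales yet and each has $k$ units beyond its through targets. Hence $T_h=k+Z_h$. The second moments of $T_h$ and $Z_h$ are $O(k^2)$, so $ET_h=k+EZ_h+o(1)$.

Taking expectations in (6) gives
$$EZ_1=\theta E(P_1-k)^+,\qquad EZ_h\ge\theta\,(EZ_{h-1}+\dots+EZ_{h-L}).$$
The differences $F_h=W_h-W_{h-1}$ satisfy $F_1=1$ and $F_h=F_{h-1}+\dots+F_{h-L}$ for $h\ge2$. Thus $EZ_h\ge\theta^hF_h\,E(P_1-k)^+$, and $\theta^h\ge1/e$.

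The number of customers served is the number of units sold less $(L-1)\sum_hT_h$. Revenue is therefore at most $2\sum_ix_i-(L-1)\sum_hT_h$, and $J^d$ is this expression with every $T_h=k$. So
$$J^d-J^{\rm MTO}\ge(L-1)\,e^{-1}W_{m-L}\,E(P_1-k)^+-o(1).$$
Finally, $E(P_1-k)^+\sim\sqrt{k/2\pi}$ and $e\sqrt{2\pi}<7$. □

### 5.3. Losing Half of the Revenue

Exponential growth takes a fluctuation of order $\sqrt k$ to order $k$ in $O(\log k)$ steps. We now show that the cascade can then persist.

**Theorem 3.** *For each $\xi\in(0,1)$ there are $M$, $\mu$ and $C$ such that the following holds for all large $k$. In the network of Section 4.4 on a directed path with $D=\lceil C\ln k\rceil$ vertices, all deterministic prices lie in $[1,1+\xi]$, and*
$$J^{\rm MTO}\le\big(\tfrac12+\xi\big)J^d,\qquad J^{\rm MTS}\ge\Big(1-\frac1{2\sqrt k}\Big)J^d.$$

**Proof.** The second inequality is (4). Choose $\mu$ and $M$ with $(1+2\mu)(1+2/M)\le1+\xi/2$.

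For $v<D$, let $2k+Z_v$ be the number of through sales in slot $v$. Then $Z_v\le Mk$, and each resource of $v+1$ enters its slot with $Mk-Z_v$ units. Call $v+1$ *saturated* if $Z_v=Mk$.

Suppose that $Z_{v-1}\ge u$, where $0<u\le Mk$. Since $Z_{v-1}$ is an integer, we may round $u$ up. Let $Q$ count the customers of slot $v$ who rank a through product first. Let $P_\sigma$ count those of market $(v,\sigma)$ who rank the local product first. The last $(P_\sigma-Mk+u)^+$ of the latter are spilled, and each ranks the through product second with probability $0.9$. Unless $v+1$ becomes saturated, all through requests are met. Hence $Z_v\ge\min\{Mk,R\}$, where
$$R=Q-2k+\sum_{\sigma=1}^2{\rm Bin}\big((P_\sigma-Mk+u)^+,\,0.9\big).$$
The variable $R$ is independent of the past, with $ER\ge1.8u$ and ${\rm Var}\,R\le2k+1.8Mk\le4Mk$. By Chebyshev's inequality,
$$P\big(Z_v<\min\{Mk,1.5u\}\mid\text{past}\big)\le45Mk/u^2.\tag{7}$$

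Fix $K\ge1$. Whatever the past, $Z_v\ge\min\{Mk,Q-2k\}$. By the central limit theorem, this is at least $K\sqrt k$ with probability bounded away from zero as $k\to\infty$. So with probability $1-o(1)$, the level $K\sqrt k$ is reached in the first $\lceil\ln k\rceil$ slots.

From the first such slot, apply (7) with $u_j=\min\{Mk,1.5^jK\sqrt k\}$. The total probability of failure is at most $81M/K^2+45D/(Mk)$. If there is no failure, all but at most $\ln k+\log_{1.5}(M\sqrt k)+3$ vertices are saturated. Taking $K$ and $C$ large makes the expected fraction of unsaturated vertices at most $\xi/2$ for all large $k$.

The resources of a saturated vertex earn $(1+2\mu)(M+2)k$. Those of any vertex earn at most twice that, and they contribute at least $2Mk$ to $J^d$. Therefore $J^{\rm MTO}/J^d\le\frac12(1+\xi/2)^2\le\frac12+\xi$. □

**Remark.** With almost equal prices and large stocks, one half is the worst case for $L=2$. Summing (5) shows that the number of customers whose first choice is a product is at most $\sum_i(N_i-x_i)^+$ plus $L$ times the number of sales. If all stocks are at least $c$, convexity in the Poisson mean gives $E(N_i-x_i)^+\le\nu_i/(2\sqrt c)$. So expected sales are at least a fraction $1/L-1/(2\sqrt c)$ of deterministic sales.

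## 6. THE BEST PRICE CALENDAR

A firm that foresees these cascades would not post $p_d$. We now determine how much it can recover. Define
$$\varepsilon(m,c)=\sqrt{\frac{\min\{m,\ \ln(mc),\ c\}}{c}}.$$

**Theorem 4.**

(a) *Let $c\ge2$. Every instance of Section 4.1 with at most $m$ resources, all stocks at least $c$, and $J^d\ge\bar pc$ satisfies*
$$J^C\ge(1-3\varepsilon(m,c))\,J^d.$$

(b) *There are absolute constants $a>0$, $m_0$ and $c_0$ such that, for all integers $m\ge m_0$ and $c\ge c_0$, some instance as in (a) satisfies*
$$J^C\le(1-a\,\varepsilon(m,c))\,J^d,\qquad J^{\rm MTS}\ge\Big(1-\frac1{2\sqrt c}\Big)J^d.$$
*It is a logit network with at most two resources per product, stocks of order $c$, and deterministic prices $2$ and $3$.*

After enlarging $m_0$ and $c_0$ we have $a\varepsilon\ge c^{-1/2}$. Part (b) then gives
$$J^C\le(1-a\varepsilon/2)\,J^{\rm MTS}\le(1-a\varepsilon/2)\,J^*.$$
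The loss is thus not caused by slack in the deterministic bound. For $m\ge e^c$ it is a constant fraction of the optimal revenue, however large $c$ is.

The difficulty in (b) is that a long path can be cut cheaply. The firm can give up the through traffic at an occasional vertex and so stop every cascade before it grows. We need a graph that resists such cuts, and an analysis that covers every price path.

### 6.1. The Upper Bound

**Proof of Theorem 4(a).** Let $0<\eta<1$. By Lyapunov's convexity theorem, some measurable set of times carries a fraction $1-\eta$ of the deterministic revenue and of the deterministic use of every resource. Post $p_d$ on this set and null prices elsewhere. Then $N_i$ is Poisson with mean at most $(1-\eta)x_i$, so
$$P(N_i\ge x_i)\le e^{-\eta^2c/2},\qquad E(N_i-x_i)^+\le\eta^{-1}e^{-\eta^2c/2}.$$
The first is the Chernoff bound. The second follows because successive Poisson probabilities beyond $x_i$ have ratio at most $1-\eta$.

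Revenue accrues at the planned rate until the first stock-out, which requires $N_i\ge x_i$ for some $i$. The relative loss is therefore at most $\eta+me^{-\eta^2c/2}$. With $\eta=\sqrt{2\ln(mc)/c}$, this is at most $3\sqrt{\ln(mc)/c}$.

Alternatively, Lemma 2 bounds the loss by $\eta J^d+\bar p\,m2^{m-1}\eta^{-1}e^{-\eta^2c/2}$. With $\eta=2\sqrt{m/c}$, this is at most $\eta J^d+\bar p\sqrt c\le3\sqrt{m/c}\,J^d$.

If either choice gives $\eta\ge1$, the corresponding bound is trivial. So is the case $\varepsilon=1$. □

### 6.2. Graphs That Cannot Be Cut Cheaply

Spill is divided among the out-edges of a vertex, so branching weakens a cascade. We compensate by inserting unbranched stretches. Write $d_v$ for the out-degree of $v$. Call an acyclic graph *$\Delta$-admissible* if all in-degrees and out-degrees are at most $\Delta$, and there are weights $\omega_v\in[1/\Delta,1]$ with
$$\omega_w\le\tfrac43\,\omega_v/d_v\quad\text{for every edge }v\to w.\tag{8}$$
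A path is admissible with unit weights.

Apart from the weights, the next lemma is a weak form of Schnitger's (1983) theorem. We include a proof. Its entropy step is in the spirit of the multiscale ordering argument of Guruswami, Manokaran and Raghavendra (2008).

**Lemma 3.** *There are absolute constants $\Delta$, $B$ and $\rho>0$ with the following property. For every integer $D\ge2$, some $\Delta$-admissible graph with at most $D^B$ vertices retains a directed path of $2D$ vertices whenever at most a fraction $\rho$ of its vertices is deleted.*

**Proof.** Let $\zeta=1/50$ and $\Delta=5000$. Take the union of $\Delta$ independent random perfect matchings between two sets of size $l$. Two given subsets of size at least $\zeta l$, one on each side, have no edge between them with probability at most $e^{-\zeta^2l\Delta}<4^{-l}$. So for some outcome, all such pairs are joined. By picking disjoint edges greedily, any two subsets of size at least $2\zeta l$ are then joined by at least $\zeta l$ edges. Call such a bipartite graph a *connector*.

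Let $d=\lceil2\zeta^{-2}\ln(2D)\rceil$. For each word $z\in\{0,1\}^d$, create entries $z_1^-,\dots,z_d^-$ and exits $z_1^+,\dots,z_d^+$, with a connector directed from the entries to the exits. For each $r\le d$ and each prefix $\tau\in\{0,1\}^{r-1}$, add a connector
$$\text{from }\{z_r^+:z\text{ begins with }\tau0\}\ \text{ to }\ \{z_r^-:z\text{ begins with }\tau1\}.$$
The resulting graph $G$ is acyclic, because edges between words increase the lexicographic order. It has $2d2^d$ vertices, and its in-degrees and out-degrees are at most $\Delta$.

Suppose that deleting an edge set $F$ leaves no path with more than $2D$ vertices. We claim that
$$|F|\ge\zeta^2d2^d.\tag{9}$$
Label each vertex with the number of vertices on the longest remaining path that ends there. The labels lie in $\{1,\dots,2D\}$, and every edge along which the label does not increase belongs to $F$.

Let $g(z)$ be the largest integer such that at least $2\zeta d$ entries of $z$ have label at least $g(z)$. Call an entry of $z$ *exceptional* if its label exceeds $g(z)$, and an exit *exceptional* if its label is at most $g(z)$. Less than a fraction $2\zeta$ of all entries is exceptional. A word with at least $2\zeta d$ exceptional exits has at least $\zeta d$ edges of $F$ in its own connector. If at least a fraction $\zeta$ of the words are of this kind, (9) holds. We may therefore assume that at most a fraction $3\zeta$ of all exits is exceptional.

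Choose $r$ uniformly, and then $\tau$ uniformly. Let $T$ be the total variation distance between the laws of $g$ on the words beginning with $\tau0$ and on those beginning with $\tau1$. For a uniform word $Z$, the chain rule and Pinsker's inequality give
$$\ln(2D)\ge I(g(Z);Z)=\sum_{r=1}^dI(g(Z);Z_r\mid Z_1,\dots,Z_{r-1})\ge\frac d2\,ET^2.$$
Hence $ET\le\zeta$.

Let $e^+$ and $e^-$ be the fractions of exceptional exits and entries in the connector of $(r,\tau)$. Then $Ee^+\le6\zeta$ and $Ee^-\le4\zeta$. So $T+e^++e^-\le22\zeta$ with probability at least $1/2$.

For such a pair $(r,\tau)$, let $g_0$ be a median of $g$ on the words beginning with $\tau0$. At least a fraction $\frac12-22\zeta\ge2\zeta$ of the connector's exits have label at least $g_0$. At least the same fraction of its entries have label at most $g_0$. The connector therefore contains at least $\zeta2^{d-r}$ edges of $F$. Summing over these pairs gives $|F|\ge\zeta d2^d/4$, which proves (9).

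Finally, choose an integer $b$ with $(4/3)^b\ge\Delta$, and subdivide each edge of $G$ by $b$ new vertices. Give the old vertices weight $1$, and give the $i$th new vertex on an edge weight $\min\{1,(4/3)^i/\Delta\}$. Then (8) holds. The new graph has at most $(1+b\Delta)2d2^d$ vertices, which is at most $D^B$ for an absolute $B$. Deleting one of its vertices destroys at most $2\Delta$ edges of $G$. By (9), any $\rho<\zeta^2/(4\Delta(1+b\Delta))$ works. □

### 6.3. Cascades Under an Arbitrary Calendar

Fix $\Delta$ as in Lemma 3. Take the network of Section 4.4 on a $\Delta$-admissible graph $H$, with $M=\mu=1$ and $k=c$. Fix any calendar, with revenue $J$. Below, $C_0,C_1,\dots$ are absolute constants.

We distribute the loss (2) among the vertices. Put
$$\ell_v=\sum_{\sigma=1}^2\Big(\frac{EX_{(v,\sigma)}}{c}+E\int_{I_v}|q_s^{(v,\sigma)}-q^*|^2ds\Big),\qquad b_v=\ell_v+\sum_{u\to v}\ell_u.$$
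Lemma 1 gives $\sum_v\ell_v\le18(J^d-J)/c$. Also $J^d\le(4+6\Delta)c|H|$, where $|H|$ is the number of vertices. Hence
$$\frac1{|H|}\sum_vb_v\le C_0\,(1-J/J^d).\tag{10}$$

Let $q_s^0$ be the choice probabilities at the calendar prices when nothing is sold out. Let $U_v$ be the length of the final part of $I_v$ during which both resources of $v$ are exhausted. The next lemma shows that a calendar with little loss near $v$ leaves almost no safety margin there.

**Lemma 4.** *For every vertex $v$:*

(i) $EU_v\le C_1b_v$.

(ii) *Each market at $v$, or at an in-neighbor of $v$, has $\int|q_s^0-q^*|^2ds\le C_1b_v$.*

(iii) *For each $\sigma$, the expected number of customers whose first choice uses $(v,\sigma)$ is at least $x_v-C_1cb_v$.*

**Proof.** Consider a market at a vertex $u$. Let $\chi_s$ indicate that one of its products is sold out at time $s$. Every product has $q_j^*\ge1/(\Delta+2)$, so $|q_s-q^*|\ge\chi_s/(\Delta+2)$. Hence $E\int\chi_s\,ds\le(\Delta+2)^2\ell_u$, which gives (i). We also have $|q_s-q_s^0|\le2\chi_s$, which gives (ii).

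For (iii), the expected sales of $(v,\sigma)$ are $x_v-EX_{(v,\sigma)}\ge x_v-c\ell_v$. They differ from the expected first-choice demand by at most $\sum2\Lambda\,E\int\chi_s\,ds$. The sum is over markets at $v$ and its in-neighbors, and each has $\Lambda\le(\Delta+2)c$. □

Say that a customer is of *class $v$* if her first choice uses a resource of $v$. Each product uses the resources of only one vertex, so the classes form independent Poisson processes. An event is *increasing* if it is preserved when customers are added. We use the Harris inequality: two increasing events of a Poisson process are nonnegatively correlated (Last and Penrose 2017, Theorem 20.4).

**Lemma 5.** *There are absolute constants $0<\delta<1/(\Delta C_1)$, $0<\gamma<1$ and $K\ge1$ with the following property. Let $\sqrt{K/c}\le y\le1/4$ and $y_j=\min\{1,1.1^jy\}$. Let $v_0\to\dots\to v_r$ be a path with $r\le e^{\gamma c}/8$ and $b_{v_j}\le\delta y_j$ for all $j$. Then there are increasing events $\mathcal S$ and $\mathcal T$ such that:*

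(i) *$\mathcal S$ depends only on class $v_0$, and $P(\mathcal S)\ge e^{-36cy^2}$.*

(ii) *$\mathcal T$ depends only on classes $v_0,\dots,v_r$, and $P(\mathcal T)\ge1/2$.*

(iii) *On $\mathcal S\cap\mathcal T$ we have $U_{v_r}\ge y_r/\Delta$.*

The event $\mathcal S$ starts a cascade, and $\mathcal T$ carries it along the path.

**Proof.** Fix an edge $v\to w$ and numbers $z,z'\in[0,1]$. For $\sigma=1,2$, let $S_\sigma$ count the customers of two disjoint kinds:

1. those whose first choice uses $(w,\sigma)$ and who arrive before the last $\omega_wz'$ time units of $I_w$;
2. those who arrive in either market at $v$ during the last $\omega_vz$ time units of $I_v$, rank the local product first, and rank the through product to $w$ second.

Each $S_\sigma$ is Poisson, with mean at most $C_2c$. The event $\mathcal G(z,z')=\{S_1\ge x_w,\ S_2\ge x_w\}$ is increasing and depends only on classes $v$ and $w$. When $z=0$ the second kind is absent. The event then depends only on class $w$, and no vertex $v$ is needed.

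We first show that
$$U_v\ge\omega_vz\ \text{ and }\ \mathcal G(z,z')\quad\text{imply}\quad U_w\ge\omega_wz'.\tag{11}$$
Before $I_w$, the two resources of $w$ are sold only together. If they run out before $I_w$, then $U_w=1$. Otherwise, every through product to $w$ stayed open throughout its slot. All customers who ranked such a product first bought it. So did all customers of the second kind, because their local product was sold out. If $(w,\sigma)$ were still in stock at the cutoff time, the local customers of the first kind would also have bought. This would give $S_\sigma<x_w$, and (11) follows.

Next we bound $ES_\sigma$. By (1), the intensity of the second kind in one market is a nonnegative function of $q_s^0$. It is continuous at $q^*$, where it equals $c/(d_v+1/9)\ge0.9c/d_v$. For a suitable $C_3$, it is therefore always at least
$$0.85\,c/d_v-C_3c\,|q_s^0-q^*|^2.$$
Similarly, the first-choice intensity of a local product is always at most $1.1c+C_3c\,|q_s^0-q^*|^2$. Integrating, and using Lemma 4(ii), Lemma 4(iii) and (8), we obtain
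$$ES_\sigma\ \ge\ x_w+1.7c\,\frac{\omega_vz}{d_v}-1.1c\,\omega_wz'-C_4cb_w\ \ge\ x_w+c\,\omega_w(1.275z-1.1z')-C_4cb_w.\tag{12}$$
Choose $\delta<1/(\Delta C_1)$ with $C_4\delta\le0.03/\Delta$.

*Carrying the cascade.* Suppose that $z'\le1.1z$ and $b_w\le\delta z'$. Then (12) gives $ES_\sigma\ge x_w+0.03cz/\Delta$. By the Poisson lower tail bound, $\mathcal G(z,z')$ fails with probability at most $2e^{-\gamma cz^2}$, for an absolute $\gamma\in(0,1)$. Let $\mathcal T$ be the intersection of the events $\mathcal G(y_{j-1},y_j)$ on the edges $v_{j-1}\to v_j$. For $K$ large,
$$1-P(\mathcal T)\le2\sum_{j\ge0}e^{-\gamma K(1.21)^j}+2re^{-\gamma c}\le\tfrac12 .$$

*Starting the cascade.* Let $\mathcal S$ be the event $\mathcal G(0,y)$ at $w=v_0$. By (12), $ES_\sigma\ge\nu:=x_w-2cy\ge c/2$. The relative entropy of the Poisson law with mean $x_w$ with respect to that with mean $\nu$ is at most $(x_w-\nu)^2/\nu\le8cy^2$. Since $x_w$ is an integer, the first law gives probability at least $1/2$ to $[x_w,\infty)$. The data processing inequality and monotonicity in the mean now give
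$$\tfrac12\ln\frac1{P(S_\sigma\ge x_w)}\le8cy^2+\ln2\le9cy^2.$$
Applying the Harris inequality to $\sigma=1,2$ gives $P(\mathcal S)\ge e^{-36cy^2}$.

Finally, on $\mathcal S\cap\mathcal T$, repeated use of (11) gives $U_{v_j}\ge\omega_{v_j}y_j\ge y_j/\Delta$ for every $j$. □

### 6.4. The Lower Bound

We show that a calendar with small loss would permit a cascade, and that the cascade would violate Lemma 4(i).

**Proof of Theorem 4(b).** The networks of Section 6.3 have deterministic prices $2$ and $3$, stocks in $[c,(2\Delta+1)c]$, and $J^d\ge4c\ge\bar pc$. The bound for MTS is (4). It remains to choose $H$. We take $m_0$ and $c_0$ large enough for the estimates below.

*Case 1: $m\le c$.* Let $H$ be a path on $D=\lfloor\min\{m/2,\ln c\}\rfloor$ vertices, and put $y=\frac1{50}\sqrt{D/c}$. Then $\sqrt{K/c}\le y\le1/4$ and $D\le e^{\gamma c}/8$. Also $1.1^Dy\le1$, so $y_j=1.1^jy$ for all $j\le D$.

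Suppose that some calendar has relative loss at most $\delta y/(44C_0)$. By (10), $\sum_vb_v\le D\delta y/44$. Hence
$$\sum_{i}\sum_{j\ge0}1.1^{-j}b_{i+j}\le11\sum_vb_v\le D\delta y/4.$$
Since $\lfloor D/3\rfloor\ge D/4$, one of the first $\lfloor D/3\rfloor$ vertices, say $i$, has $b_{i+j}\le\delta y_j$ for all $j$. Likewise, one of the last $\lfloor D/3\rfloor$ vertices, say $w$, has $b_w\le\delta y$.

Apply Lemma 5 to the path from $i$ to $w$, which has at least $D/3$ edges. With Lemma 4(i) and the Harris inequality, this gives
$$\frac y\Delta>C_1b_w\ge EU_w\ge\frac{1.1^{D/3}\,y}{\Delta}\cdot\frac12\,e^{-36D/2500}\ge\frac y{2\Delta}\,e^{0.017D}.$$
This is false for large $D$. So every calendar has relative loss $\Omega(\sqrt{D/c})$. Since $\ln(mc)\le2\ln c$, that is $\Omega(\varepsilon(m,c))$.

*Case 2: $m>c$.* Put
$$D=\big\lfloor\min\{(m/2)^{1/B},\ e^{\gamma c}/16\}\big\rfloor,\qquad y=\tfrac1{50}\sqrt{(\ln D)/c}.$$
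Let $H$ be the graph of Lemma 3. The network has at most $2D^B\le m$ resources. Since $D$ is at least a fixed positive power of $c$, we have $\sqrt{K/c}\le y\le1/4$ and $1.1^Dy\ge1$.

Suppose that some calendar has relative loss at most $\rho\delta y/C_0$. By (10), at most a fraction $\rho$ of the vertices have $b_v>\delta y$. Lemma 3 gives a path $v_1\to\dots\to v_{2D}$ that avoids them.

For $i\le D$, apply Lemma 5 to the path from $v_i$ to $v_{2D}$, and call the resulting events $\mathcal S_i$ and $\mathcal T_i$. On $\mathcal S_i\cap\mathcal T_i$ we have $U_{v_{2D}}\ge1/\Delta$. The events $\mathcal S_1,\dots,\mathcal S_D$ are independent, and each has probability at least $D^{-36/2500}\ge1/D$. So their union has probability at least $1/2$.

Let $\mathcal E_i$ be the event that none of $\mathcal S_1,\dots,\mathcal S_{i-1}$ occurs. It depends only on classes $v_1,\dots,v_{i-1}$, so it is independent of $\mathcal S_i$ and of $\mathcal S_i\cap\mathcal T_i$. By the Harris inequality,
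$$P\big(U_{v_{2D}}\ge1/\Delta\big)\ge\sum_{i\le D}P(\mathcal E_i)\,P(\mathcal S_i\cap\mathcal T_i)\ge\frac12\sum_{i\le D}P(\mathcal E_i)\,P(\mathcal S_i)\ge\frac14 .$$
But Lemma 4(i) gives $EU_{v_{2D}}\le C_1\delta y<1/(4\Delta)$, a contradiction.

So every calendar has relative loss $\Omega(\sqrt{(\ln D)/c})$. Since $\ln D=\Omega(\min\{\ln m,c\})$ and $\ln(mc)\le2\ln m$, that is again $\Omega(\varepsilon(m,c))$. □

## 7. A NUMERICAL ILLUSTRATION

The constants in Theorem 4(b) are far too poor for numerical use. The mechanism can nevertheless be seen at ordinary sizes. The following is a mean-value calculation, not a simulation or a proof.

Take a path with $M=\mu=1$ and $k=100$. Each leg after the first pair has 300 seats. The plan gives 100 of them to local customers at price 2 and 200 to through customers at price 3, so each pair of legs should earn 1,000.

Through demand in a slot has a standard deviation of about 14. Suppose that one slot sells 10 extra through tickets, and that all later demand equals its mean. The excess then follows the recursion $z\mapsto\min\{100,1.8z\}$.

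**Table I. Growth of a Ten-Seat Fluctuation**

| Slots elapsed | 0 | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|---|
| Excess through sales | 10 | 18 | 32.4 | 58.3 | 100 |
| Revenue of the receiving pair | 990 | 982 | 967.6 | 941.7 | 900 |

Every one of these flights leaves full, yet revenue settles 10% below plan. By (4), the expected loss of MTS on this network is at most 5%.

## 8. CONCLUSIONS

Deterministic prices with first-come-first-serve sales remain asymptotically optimal under recapture on each fixed network. With time-varying demand and two-leg products, however, the volume needed can be exponential in the number of legs. Optimizing the calendar reduces the requirement to a logarithmic one, and Theorem 4 shows that in the worst case it cannot do better. On our instances, the simplest allocation policy removes the dependence on network size altogether. Allocation can thus have first-order value even when demand is known and prices are optimized.

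Our instances are worst cases. In them, substitution leads from products that use one resource to products that use more, and the local customers of those resources book later. It would be useful to learn how often fitted airline choice models have this structure. Two mathematical questions also remain: the exact constant loss of the best calendar on very large networks, and the removal of the factor $m$ between Theorems 1 and 2.
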